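# Pan-Private Stream Density Estimation Under a Few Unannounced Intrusions

Claude

*Autonomous unpublished manuscript*

## Abstract

A pan-private streaming algorithm keeps its internal state differentially private. Against one intrusion, the fraction of users that appear in a stream can be estimated to constant accuracy with $O(1/\varepsilon^2)$ bits, however long the stream is. We ask how far this extends to an adversary that intrudes rarely, but more than once. The stream consists of $k$ epochs, each long enough to list every user, and the adversary makes $t\ge2$ unannounced intrusions at least one epoch apart.

We consider pure user-level privacy with $\varepsilon\le1/2$, additive error $1/10$, and large $k$. If $t/\varepsilon$ exceeds an absolute constant, every estimator needs $\exp(k^{1/2-O(1/\log(t/\varepsilon))})$ bits, and as many users. We also construct an estimator for large universes. It shows that, for $\log k\le t/\varepsilon\le k^{1/(1000\log\log k)}$, the optimal memory is
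$$\exp\left(k^{1/2-\Theta(1/\log(t/\varepsilon))}\right).$$
For constant $t/\varepsilon$ our bounds do not meet. They still show that two intrusions are superpolynomially cheaper to tolerate than $k$ intrusions, although the two requirements are equivalent for event-level privacy.

**Keywords:** differential privacy; pan-privacy; streaming algorithms; space lower bounds

## 1 Introduction

A data holder that monitors a stream for a long time may have its memory copied without noticing. *Pan-privacy*, introduced by Dwork et al. [6], addresses this risk by requiring differential privacy of the internal state. Its basic problem is to estimate the *density* of a stream, the fraction of users that appear at least once.

Digalakis, Karystinos, and Garofalakis [5] tune the estimator of [6] so that it spends its whole privacy budget. Their algorithm `OptBern` stores one randomized bit per sampled user, and its sample size does not depend on the stream length. They motivate it by an adversary that reads the state "on rare occasions," and they analyze one such occasion. We study the cost of a second occasion, or of a few more, when the intrusions are far apart but the algorithm is not told when they occur.

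**Outline & Contributions:** Section 2 formalizes rare intrusions. The stream has $k$ epochs and a universe of $U$ users, and the adversary sees $t\ge2$ states that are at least one epoch apart. Throughout, privacy is pure and user-level, $\varepsilon\le1/2$, the accuracy is constant, and $k$ is large. We write $\lambda=t/\varepsilon$.

- In Section 3, we prove that if $\lambda$ exceeds an absolute constant, every estimator with $m$ bits satisfies
$$\log\min\{m,U\}\ \ge\ \tfrac1{20}\,k^{1/2-10/\log\lambda}\log\lambda .$$
The estimator need not sample users or treat them separately.
- In Section 4, we build an estimator that feeds `OptBern` bits into a tree of noisy counters. For large enough $U$, it achieves
$$\log m=O\left(k^{1/2-1/(100\log(\lambda\log k))}\,\log k\,\log(k/\varepsilon)\right).$$
- In Section 5, we combine the bounds. For $\log k\le\lambda\le k^{1/(1000\log\log k)}$, the exponent of $k$ falls short of $1/2$ by $\Theta(1/\log\lambda)$. For every fixed $\varepsilon$, two intrusions are superpolynomially cheaper than $k$.

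## 2 System Models & Definitions

Logarithms are natural unless a base is shown. A *sign of mean* $\mu$ is a $\{-1,1\}$-valued random variable with expectation $\mu$. Two distributions are *$\eta$-close* if the probabilities they give to any event are within a factor $e^\eta$ of each other. "Large $k$" means that $k$ exceeds an absolute constant.

### 2.1 The Streaming Model

The universe is $\mathcal U=\{1,\dots,U\}$. A stream $S$ is a sequence of $kg$ updates from $\mathcal U\cup\{\bot\}$, where $\bot$ is a blank and $g\ge U$. Its $k$ consecutive blocks of length $g$ are the *epochs*. The density $d(S)$ is the fraction of $\mathcal U$ that occurs in $S$.

An *$m$-bit estimator* has at most $2^m$ states. It processes each update atomically, by a randomized rule that may depend on the position, and it computes an output $\tilde d$ from its last state. It may use a free public random string, for example to choose a sample. Privacy must hold for every value of this string. The estimator is *accurate* if $\mathbb P(|\tilde d-d(S)|>1/10)\le1/10$ for every $S$.

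### 2.2 Privacy Definition: Rare Unannounced Intrusions

**Definition 2.1 (User-level adjacency).** Two streams are adjacent if, for some user $u$, they become equal when every occurrence of $u$ is replaced by $\bot$.

**Definition 2.2 (Pan-privacy against $t$ rare intrusions).** An estimator is $(t,\varepsilon)$-pan-private if the following holds for any two adjacent streams and any set of at most $t$ positions that are pairwise at least $g$ apart. The joint distributions of the states at these positions and the output, under the two streams, are $\varepsilon$-close.

We assume $2\le t\le k$ and $0<\varepsilon\le1/2$. Let $m^*(k,t,\varepsilon)$ be the least $m$ such that an accurate $(t,\varepsilon)$-pan-private $m$-bit estimator exists for all sufficiently large $U$ and all $g\ge U$.

### 2.3 Related Work: Multiple Intrusions

For one intrusion, $O(1/\varepsilon^2)$ bits give constant accuracy [5, 6]. Mir et al. [12] and Balcer et al. [2] prove that the error in the distinct count must grow as $\sqrt U$. Dwork et al. [6] handle announced intrusions by re-randomizing the state. They also rule out finite-state estimators that tolerate two unannounced intrusions on unbounded streams.

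Amin, Joseph, and Mao [1] show that, for pure *event-level* privacy, two intrusions are equivalent to intrusions at every step. In our setting, their argument shows that each epoch is processed privately. That property alone cannot yield our lower bound. If only one epoch of a user's activity must be hidden and $\varepsilon$ is constant, then randomized response and noisy population recovery [4, 14] need only $\exp(O(k^{1/3}))$ bits.

Feldman et al. [8] study user-level privacy when each user keeps its own state and all $k$ states are exposed. For constant $\varepsilon$, they prove a count error of $\Omega(\sqrt{Uk})$, which forces $U=\Omega(k)$ for constant accuracy. Our bound is stretched-exponential in $k$, allows a joint state, and needs only two intrusions when $\varepsilon$ is a small constant. The memory lower bounds of Epasto, Lyu, and Manurangsi [7] concern a different setting, in which the state is hidden.

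We borrow several tools. Chebyshev approximation of unions is due to Linial and Nisan [11], and multiplying polynomials that handle different ranges appears in [9]. Moment matching and complex analysis underlie the population recovery bounds [4, 14]. Summing information over independent coordinates is standard [3]. Cauchy noise for pure privacy comes from [13], and simulating a binary-input mechanism from randomized response comes from [10]. The new ingredients are the induction over time scales in Lemma 3.2 and the composable gate of Lemma 4.1.

## 3 Limits of Pan-Private Density Estimators

In this section, we prove the lower bound. All proofs are given in the Appendix.

### 3.1 The Markov Chain of a Single User

Fix a $(t,\varepsilon)$-pan-private estimator and a value of its public string. Give each user $u$ a *rate* $p_u\in[0,1]$. In every epoch, position $u$ holds $u$ with probability $p_u$, independently of everything else. All remaining positions are blank. Let $s_j$ be the state after epoch $j$. We take $s_0$ to be constant, by folding the initialization into the first epoch.

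Fix a user $u$ and the rates of the other users. Let $K_j^1$ and $K_j^0$ be the transition matrices of epoch $j$ when $u$ is present and absent, averaged over the other users' appearances. Write $\mathbb P_0$ and $\mathbb E_0$ for the chain in which $u$ never appears. On its paths of positive probability, define
$$a_j=\frac{K_j^1(s_{j-1},s_j)}{K_j^0(s_{j-1},s_j)}-1,\qquad J_u=\sum_{j=1}^k\mathbb E_0[a_j^2].$$
For an interval $I=\{i+1,\dots,j\}$ and $z\in\mathbb C$, define
$$D_I(z)=\mathbb E_0\Big[\prod_{l\in I}(1+za_l)\ \Big|\ s_i,s_j\Big]-1,$$
with $D_\emptyset=0$. For $p\in[0,1]$, the number $1+D_I(p)$ is the likelihood ratio seen by an adversary that intrudes at both ends of $I$, when $u$ has rate $p$ inside $I$ and is absent elsewhere.

### 3.2 Analysis

Let $k\ge81$. Fix an integer $1\le h\le t/2$ with $h>3\varepsilon$, and put
$$\Lambda=\frac h{3\varepsilon},\qquad \rho=k^{-2/\log\Lambda}\log\Lambda,\qquad z(\theta)=\sin^2(\theta/2).$$
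Privacy first gives a bound at real rates.

**Lemma 3.1.** For disjoint intervals $I_1,\dots,I_r$ and $p\in[0,1]$, on every path of positive probability,
$$\prod_{i=1}^r|D_{I_i}(p)|\le e^h\Lambda^{-r}.$$

The main step extends this bound to complex rates. Doubling the length of the intervals costs a factor $3^r$. We remove that factor by interpolating with Lemma 3.1, which shrinks the complex domain only by a factor $1-O(1/\log\Lambda)$.

**Lemma 3.2.** For every interval $I$, on every path of positive probability, $|D_I(z(\theta))|\le e^h$ whenever $|\operatorname{Im}\theta|\le\rho$.

As a result, the expected output is very close to a low-degree polynomial in the rate of $u$. Clip the output to $[0,1]$, and let $F_u(p)$ be its expectation when $u$ has rate $p$.

**Lemma 3.3.** There are finitely supported distributions $P,Q$ on $[0,1]$, depending only on $k$, such that $\mathbb E_P(1-p)^k-\mathbb E_Q(1-p)^k\ge0.49$ and
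$$|\mathbb E_PF_u-\mathbb E_QF_u|\le\frac{16k}{\rho}\,e^{3h-\rho(\sqrt k/3-3)}\,J_u .$$

The factor $J_u$ lets us charge the sum over all users to the memory.

**Lemma 3.4.** If the rates are i.i.d. and equal $1/2$ with probability at least $1/10$, then $\sum_u\mathbb E J_u\le200\,k\min\{m,U\}$.

**Theorem 3.5.** With $k,h,\rho$ as above, every accurate $(t,\varepsilon)$-pan-private $m$-bit estimator satisfies
$$\min\{m,U\}\ \ge\ \frac{\rho}{10^5k^2}\exp\big(\rho(\sqrt k/3-3)-3h\big).\tag{1}$$
In particular, if $k$ and $\lambda=t/\varepsilon$ exceed an absolute constant, then
$$\log\min\{m,U\}\ \ge\ \tfrac1{20}\,k^{1/2-10/\log\lambda}\log\lambda.\tag{2}$$

For two intrusions and any fixed $\varepsilon\le1/200$, taking $h=1$ in (1) gives
$$\log\min\{m,U\}=\Omega\big(k^{1/2-2/\log(1/(3\varepsilon))}\big),$$
and this exponent is positive.

## 4 Proposed Pan-Private Density Estimator

Lemma 3.2 loses a constant factor each time the interval length grows by a factor $\mathrm{poly}(\lambda)$. We now show that an algorithm can gain a constant factor at nearly the same rate.

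### 4.1 Noisy Gates: An Overview

Let $1/\tau\ge20$ be an integer, and set
$$\kappa=\tau^2,\quad b=20/\tau^2,\quad q=b/\tau,\quad \varphi=2\pi\tau,\quad \vartheta=\varphi/b=2\pi/q .$$
A sign *encodes* $y\in[0,1]$ if its mean is $\kappa(2y-1)$.

**Leaves.** The procedure $\mathtt{Leaf}(\tau)$ runs `OptBern` [5] for one user during one epoch. It starts with a sign of mean $-\tau$, and redraws it with mean $\tau$ whenever the user arrives. When the epoch closes, it outputs this sign multiplied by a fresh sign of mean $\tau$. The output has mean $\tau^2(2x-1)$, where $x$ indicates whether the user appeared. This procedure makes sense for any $0<\tau\le1/2$.

**Gates.** A gate reads $b$ signs, one at a time, and outputs a sign with the same encoding. Averaging the inputs would give each of them weight $1/b$. The gate gives a lone nonzero input weight at least $3/(2b)$.

The gate uses two noise distributions. With $\nu=(1-\kappa)/(1+\kappa)$, let $Z$ be the two-sided geometric variable with $\mathbb P(Z=j)=\kappa\nu^{|j|}$. Let $\mathrm{Cauchy}(\sigma)$ be the distribution on $\mathbb Z$ with masses
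$$c_\sigma(j)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\sigma|\xi|}\cos(j\xi)\,d\xi=\frac{\sigma\,(1-(-1)^je^{-\pi\sigma})}{\pi(\sigma^2+j^2)}.\tag{3}$$
Its characteristic function is $e^{-\sigma|\xi|}$ on $[-\pi,\pi]$, so scales add under convolution. Hence the noise added between two intrusions grows in proportion to the number of inputs it must hide. Finally, put
$$\zeta=\mathbb E\cos(\vartheta Z),\qquad \psi(R)=\frac{e\,\zeta^{-b}\cos(\vartheta(b-R))-\cos\varphi}{1-\cos\varphi}.$$

> **Algorithm 1: `Gate`**
>
> **Input:** signs $Y_1,\dots,Y_b$, one at a time. **Output:** one sign.
>
> 1. Set $R=0$.
> 2. When $Y_i$ arrives, draw $G_i$ with $\mathbb P(G_i=j)=(1-\nu)\nu^j$ for $j\ge0$. Set $W_i=1+G_i$ if $Y_i=1$, and $W_i=-G_i$ otherwise. Draw $C_i\sim\mathrm{Cauchy}(1/\varphi)$. Add $W_i+C_i$ to $R$ modulo $q$, and keep only $R$.
> 3. After $b$ inputs, return a sign of mean $\kappa(2\psi(R)-1)$ and erase $R$.

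**Lemma 4.1.** Step 3 is well defined. Suppose that the inputs are independent and encode $y_1,\dots,y_b$.

(a) The output encodes some $y'\in[0,1]$ with $y'\ge\frac3{2b}\max_iy_i$. If all $y_i$ are zero, then $y'=0$.

(b) For any fixed nonempty set of inputs, the distributions of $\sum_i(W_i+C_i)$ over that set, under any two choices of $(y_i)$, are $13\tau$-close.

### 4.2 Estimator & Analysis

Set
$$1/\tau=\lceil128\lambda\log k\rceil,\quad L=\Big\lfloor\frac{\log k}{5\log b}\Big\rfloor,\quad w=b^L,\quad n=\lceil k/w\rceil,\quad \gamma=\frac{(3/2)^L}{w},\quad \tau'=\frac{\varepsilon}{12k}.$$
Group the epochs into $n$ *windows* of $w$ epochs, padding the last window with empty epochs. Over each window, place a $b$-ary tree of gates of depth $L$, with one $\mathtt{Leaf}(\tau)$ per epoch. By Lemma 4.1, the root of window $i$ encodes a number $y_i$. This number is zero if the user is absent from the window, and at least $\gamma$ otherwise.

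To combine the windows, we use rescaled Chebyshev polynomials. For $1\le a<a'$ and $A\ge1$, let
$$H_{a,a',A}(c)=T_d\Big(\frac{a'+a-2c}{a'-a}\Big)\Big/T_d\Big(\frac{a'+a}{a'-a}\Big),\qquad d=\big\lceil A\sqrt{a'/a}\,\big\rceil .$$
Put $M_0=(64\log k/\gamma)^2$ and $a=\gamma M_0/2$. Since $1/\gamma\le w\le k^{1/5}$, we have $a<n$ for large $k$.

Let $x\in\{0,1\}^k$ list the epochs in which a user appears, and let $M(x)$ count the windows in which it appears. Define multilinear polynomials $\Phi_1,\Phi_2$ by their values on the Boolean cubes:
$$\Phi_1(x)=H_{1,M_0,3}(M(x)),\qquad \Phi_2(v)=H_{a,n,a/4}(v_1+\dots+v_n).$$
The first is small for users that appear in between $1$ and $M_0$ windows. The second, evaluated at $y$, is small for users that appear in more windows. The trees lower its degree.

> **Algorithm 2: `TreeBern`**
>
> **Input:** stream $S$, parameters $t,\varepsilon$, sample size $N\le U$. **Output:** $\tilde d$.
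>
> 1. Publicly sample $N$ users without replacement. Perform steps 2–4 independently for each of them.
> 2. In each epoch $j$, run a separate $\mathtt{Leaf}(\tau')$ and store its output $X_j$.
> 3. In each window $i$, evaluate the tree from left to right, keeping only the current leaf and the counters of its ancestors. Multiply the root's output by a fresh sign of mean $\tau'$, and store the product $Y_i'$.
> 4. At the end, set $\hat x_j=\frac12(1+X_j/\tau'^2)$ and $\hat y_i=\frac12(1+Y_i'/(\kappa\tau'))$, and compute $\Phi_1(\hat x)\Phi_2(\hat y)$.
> 5. Return one minus the average of these $N$ products.

An epoch is closed as part of the next update, or as part of the output step if it is the last. We first state the privacy guarantee and then the accuracy guarantee.

**Theorem 4.2.** For large $k$, $2\le t\le k$, and $\varepsilon\le1/2$, Algorithm 2 is $(t,\varepsilon)$-pan-private.

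**Theorem 4.3.** Under the same assumptions, there is an $N=N(k,t,\varepsilon)$ such that Algorithm 2 is accurate whenever $U\ge N$. It uses $m\ge N$ bits, where
$$\log m=O\left(k^{1/2-1/(100\log(\lambda\log k))}\,\log k\,\log(k/\varepsilon)\right).$$

## 5 Comparison of the Bounds

Once $\lambda\ge\log k$, the factor $\log k$ inside the exponent of Theorem 4.3 affects only constants.

**Corollary 5.1.** Let $k$ be large, $2\le t\le k$, and $\varepsilon\le1/2$. If $\log k\le\lambda\le k^{1/(1000\log\log k)}$, then
$$k^{1/2-10/\log\lambda}\ \le\ \log m^*(k,t,\varepsilon)\ \le\ k^{1/2-1/(400\log\lambda)}.$$

For example, $\log m^*=k^{1/2-\Theta(1/\log\log k)}$ for two intrusions with $\varepsilon=1/\log k$. The same holds for $\lceil\log k\rceil$ intrusions with $\varepsilon=1/2$.

The next statement shows that the event-level equivalence of [1] has no user-level analogue for rare intrusions, even with a polynomial loss in memory.

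**Corollary 5.2.** For every fixed $\varepsilon\le1/2$, as $k\to\infty$,
$$\frac{\log m^*(k,2,\varepsilon)}{\log m^*(k,k,\varepsilon)}\le k^{-\Omega(1/\log\log k)}.$$

## 6 Conclusions

A sample size that is independent of the stream length does not survive a second unannounced intrusion at small $\varepsilon$, even when the intrusions are a whole epoch apart. The memory becomes stretched-exponential in the number of epochs. In the range of Corollary 5.1, we determined the deviation of the exponent from $1/2$ up to a constant factor.

Our bounds are asymptotic, and we have not optimized their constants. They leave a gap for constant $t/\varepsilon$, where the deviation is at least $\Omega(1/\log\log k)$ and at most $O(1/\log(t/\varepsilon))$. The gap arises because Algorithm 2 divides its privacy budget among the levels of the tree, and we do not know whether that division is necessary.

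## References

[1] K. Amin, M. Joseph, J. Mao. Pan-private uniformity testing. COLT 2020. arXiv:1911.01452.

[2] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021. arXiv:2004.09481.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[4] A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. Theory of Computing, 2020.

[5] V. Digalakis Jr, G. N. Karystinos, M. N. Garofalakis. Improved pan-private stream density estimation. arXiv:2111.08784, 2021.

[6] C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum, S. Yekhanin. Pan-private streaming algorithms. ICS 2010.

[7] A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

[8] V. Feldman, A. McMillan, G. N. Rothblum, K. Talwar. Local pan-privacy for federated analytics. arXiv:2503.11850, 2025.

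[9] J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. Combinatorica, 1996.

[10] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.

[11] N. Linial, N. Nisan. Approximate inclusion-exclusion. Combinatorica, 1990.

[12] D. Mir, S. Muthukrishnan, A. Nikolov, R. N. Wright. Pan-private algorithms via statistics on sketches. PODS 2011.

[13] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

[14] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT 2017.

## Appendix A: Proofs for Section 3

The ends of the epochs are pairwise at least $g$ apart, and closeness is preserved under averaging over the other users. Hence, for every pattern $x\in\{0,1\}^k$ of appearances of $u$, the law of any $t$ or fewer of the states $s_j$ is $\varepsilon$-close to their law under $\mathbb P_0$.

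Apply this to $(s_{j-1},s_j)$, with $u$ present only in epoch $j$. It shows that $K_j^1(s,\cdot)$ and $K_j^0(s,\cdot)$ are $\varepsilon$-close whenever $\mathbb P_0(s_{j-1}=s)>0$. Therefore $|a_j|\le e^{1/2}-1<1$, and the path law under $x$ has density $\prod_j(1+x_ja_j)$ with respect to $\mathbb P_0$.

We repeatedly use the Markov property in the following form. Given the states at any set of times, the pieces of the path between consecutive such times are independent. The law of each piece depends only on its two end states.

### Proof of Lemma 3.1

First suppose that $r\le h$. Take any subfamily of the intervals, and let $u$ have rate $p$ on them and be absent elsewhere. The likelihood ratio of the at most $2r\le t$ end states is the product of $1+D_{I_i}(p)$ over the subfamily. This product therefore lies in $[e^{-\varepsilon},e^\varepsilon]$.

Choosing the subfamily with $D_{I_i}(p)>0$ shows that these terms sum to at most $e^\varepsilon-1\le2\varepsilon$. Choosing the subfamily with $D_{I_i}(p)<0$, and using $1+D\le e^D$, shows that their absolute values sum to at most $\varepsilon$. Thus $\sum_i|D_{I_i}(p)|\le3\varepsilon$.

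If $r>h$, averaging over subfamilies of size $h$ gives $\sum_i|D_{I_i}(p)|\le3\varepsilon r/h$. In both cases, the AM–GM inequality gives
$$\prod_i|D_{I_i}(p)|\le\Big(\frac{3\varepsilon}{\min\{r,h\}}\Big)^r=\Lambda^{-r}\max\{1,h/r\}^r\le e^h\Lambda^{-r}.\qquad\square$$

### Proof of Lemma 3.2

Let $\omega=\log\Lambda/\log(3\Lambda)$ and $\rho_\ell=\omega^\ell\log\Lambda$. We prove the following by induction on $\ell$. For every $r\ge1$, all disjoint intervals $I_1,\dots,I_r$ of length at most $2^\ell$, and every path of positive probability,
$$\prod_{i=1}^r|D_{I_i}(z(\theta))|\le e^h\qquad\text{for }|\operatorname{Im}\theta|\le\rho_\ell.\tag{4}$$

For $\ell=0$, we have $D_{I_i}(z)=zD_{I_i}(1)$ and $|z(\theta)|\le e^{|\operatorname{Im}\theta|}\le\Lambda$. So (4) follows from Lemma 3.1.

Assume (4) for $\ell$, and take intervals of length at most $2^{\ell+1}$. Split each $I_i$ into consecutive, possibly empty intervals $I_i',I_i''$ of length at most $2^\ell$. By the Markov property,
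$$\prod_iD_{I_i}=\mathbb E_0\Big[\prod_i\big(D_{I_i'}+D_{I_i''}+D_{I_i'}D_{I_i''}\big)\ \Big|\ \text{end states of }I_1,\dots,I_r\Big].$$
Expanding gives $3^r$ terms. Each is a product over disjoint intervals of length at most $2^\ell$, so (4) applies to it.

Fix the path, and let $\Pi(\theta)=\prod_iD_{I_i}(z(\theta))$. We have shown that $|\Pi|\le3^re^h$ for $|\operatorname{Im}\theta|\le\rho_\ell$. By Lemma 3.1, $|\Pi|\le\Lambda^{-r}e^h$ on the real axis. The function $\Pi$ is a trigonometric polynomial, so Hadamard's three-lines theorem applies on the upper and lower halves of the strip. For $|\operatorname{Im}\theta|=v\rho_\ell$ with $0\le v\le1$, it gives
$$|\Pi(\theta)|\le e^h\big(3^v\Lambda^{-(1-v)}\big)^r .$$
This is at most $e^h$ for $v\le\omega$, which completes the induction.

Finally, take $\ell=\lceil\log_2k\rceil$ and $r=1$. We have $\omega\ge\exp(-\log3/\log\Lambda)$, and $\ell\log3\le2\log k$ for $k\ge81$. Hence $\rho_\ell\ge\rho$. $\square$

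### Proof of Lemma 3.3

*The distributions.* In this proof, let $n=\lfloor\sqrt k/3\rfloor$ and $\theta_j=\pi j/(2n)$ for $0\le j<4n$. The Fejér kernel
$$W(\theta)=\sum_{|l|<n}(1-|l|/n)e^{\mathrm il\theta}$$
is nonnegative, and $W(0)=n$. Let $P$ give mass $W(\theta_j)/(2n)$ to $\theta_j$ for even $j$, and let $Q$ do the same for odd $j$.

For $|l|<2n$, the average of $e^{\mathrm il\theta_j}$ over either parity class is $1$ if $l=0$, and $0$ otherwise. Thus $P$ and $Q$ are probability distributions, and they give the same expectation to $e^{\mathrm il\theta}$ for all $|l|\le n$. We view them as distributions of $p=z(\theta)$.

Under $P$, we have $p=0$ with probability $1/2$. Under $Q$,
$$(1-p)^k\le\cos^{2k}\frac{\pi}{4n}\le e^{-k\pi^2/(16n^2)}\le e^{-9\pi^2/16}<0.01 .$$
This proves the first claim.

*The expected output.* Let $f(s_k)\in[0,1]$ be the expected clipped output given the last state. Then $F_u(z)=\mathbb E_0[f(s_k)\prod_l(1+za_l)]$, and
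$$F_u''(z)=2\sum_{i<j}\mathbb E_0\Big[f(s_k)\,a_ia_j\prod_{l\ne i,j}(1+za_l)\Big].$$
Condition on $s_{i-1},s_i,s_{j-1},s_j,s_k$. The last product then averages to three factors of the form $1+D_I(z)$. By Lemma 3.2, each has modulus at most $2e^h$ on
$$\mathcal E=\{z(\theta):|\operatorname{Im}\theta|\le\rho\}.$$
Since $2\sum_{i<j}|a_ia_j|\le k\sum_ja_j^2$, we get $|F_u''|\le8ke^{3h}J_u$ on $\mathcal E$.

The set $\mathcal E$ is a filled ellipse that contains $0$, and $|z|\le e^\rho$ on it. By Taylor's formula, $G(z)=F_u(z)-F_u(0)-zF_u'(0)$ satisfies
$$|G|\le B:=4ke^{3h+2\rho}J_u\qquad\text{on }\mathcal E .$$
Shifting the contour of integration to $\operatorname{Im}\theta=\pm\rho$ shows that the $l$-th Fourier coefficient of $G(z(\theta))$ has modulus at most $Be^{-\rho|l|}$. The linear part of $F_u$, and all frequencies $|l|\le n$, have equal expectations under $P$ and $Q$. Hence
$$|\mathbb E_PF_u-\mathbb E_QF_u|\le4B\sum_{l>n}e^{-\rho l}\le\frac{4Be^{-\rho n}}{\rho}=\frac{16k}{\rho}e^{3h-\rho(n-2)}J_u .$$
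The lemma follows because $n-2\ge\sqrt k/3-3$. $\square$

### Proof of Lemma 3.4

Fix an epoch $j$. Let $x_u$ indicate that $u$ appears in it, and let $\mathbf p$ be the vector of rates. Given $(\mathbf p,s_{j-1})$, the bits $x_u$ are independent. With mutual information measured in nats,
$$\sum_u\mathrm I(x_u;s_j\mid\mathbf p,s_{j-1})\le\mathrm I\big((x_u)_u;s_j\mid\mathbf p,s_{j-1}\big)\le\min\{m,U\}.\tag{5}$$

Condition on $s_{j-1}$ and on a value of $\mathbf p$ with $p_u=1/2$. Then $s_j$ has law $K_j^0\cdot(1+a_j/2)$, and the posterior mean of $2x_u-1$ is $a_j/(2+a_j)$. By Pinsker's inequality, the conditional information is at least
$$\sum_{s_j}K_j^0(s_{j-1},s_j)\Big(1+\frac{a_j}2\Big)\frac{a_j^2}{2(2+a_j)^2}\ \ge\ \frac1{12}\sum_{s_j}K_j^0(s_{j-1},s_j)\,a_j^2 .$$
Given $\mathbf p$, the law of $s_{j-1}$ is at least $e^{-1/2}$ times its law under $\mathbb P_0$. The event $p_u=1/2$ has probability at least $1/10$ and is independent of the other rates.

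Since $120e^{1/2}<200$, the $u$-th term on the left of (5) is at least $\frac1{200}\mathbb E\,\mathbb E_0[a_j^2]$. Summing over $u$ and $j$ proves the lemma. $\square$

### Proof of Theorem 3.5

For $v\in[0,1]$, draw the rates independently from
$$\tfrac1{10}\delta_{1/2}+\tfrac9{10}\big((1-v)P+vQ\big),$$
and let $\Psi(v)$ be the expected clipped output. By Lemma 3.3, the expected density grows by at least $0.9\cdot0.49>0.44$ from $v=0$ to $v=1$. An accurate clipped estimator has expected absolute error at most $1/5$ on every stream. Therefore $\Psi(1)-\Psi(0)\ge1/25$.

On the other hand, differentiating the product distribution of the rates gives
$$\Psi'(v)=\tfrac9{10}\sum_u\mathbb E\big[\mathbb E_QF_u-\mathbb E_PF_u\big],$$
where the outer expectation is over the public string and the other users' rates. Lemmas 3.3 and 3.4 hold for each public string, so
$$|\Psi'(v)|\le\frac{3200k^2}{\rho}\,e^{3h-\rho(\sqrt k/3-3)}\min\{m,U\}.$$
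Integrating over $v$ proves (1).

For (2), take $h=\min\{\lfloor t/2\rfloor,\lfloor k^{1/4}\rfloor\}$. Since $2\le t\le k$, we have $h\ge t^{1/4}/3$. For large $\lambda$, it follows that $\Lambda\ge\lambda^{1/4}/9\ge\lambda^{1/5}$, and so
$$\rho\ge\tfrac15k^{-10/\log\lambda}\log\lambda\ge k^{-1/10}.$$
Then $\rho\sqrt k\ge k^{2/5}$, which dominates $3h+\log(10^5k^2/\rho)$. For large $k$, (1) gives $\log\min\{m,U\}\ge\rho\sqrt k/4$, and (2) follows. $\square$

## Appendix B: Proofs for Section 4

### Proof of Lemma 4.1

If $Y_i$ has mean $-\kappa$, then $\mathbb P(Y_i=1)=\nu/(1+\nu)$, and a direct calculation gives $\mathbb P(W_i=j)=\kappa\nu^{|j|}$. By symmetry, mean $\kappa$ gives $W_i$ the law of $1+Z$. A sign that encodes $y_i$ is a mixture of these two cases. Hence the $W_i$ are jointly distributed as $V_i+Z_i$, where $V_i\sim\mathrm{Bernoulli}(y_i)$, each $Z_i$ is a copy of $Z$, and all these variables are independent.

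*Step 3 is well defined.* We have $\operatorname{Var}Z=(1-\kappa^2)/(2\kappa^2)$. Therefore
$$\zeta\ge1-\frac{\vartheta^2}{4\kappa^2}=1-\frac{\pi^2}{20b},\qquad\text{and so}\qquad\zeta^b\ge1-\frac{\pi^2}{20}>\frac12 .$$
Since $\varphi\le\pi/10$, we also have $1-\cos\varphi\ge0.49\varphi^2\ge19\tau^2$. Thus $|\psi|\le7/(19\tau^2)$ and $\kappa|2\psi-1|\le14/19+\tau^2<1$. The function $\psi$ has period $q$, so reduction modulo $q$ does not affect it.

*(a)* The total noise $\sum_i(Z_i+C_i)$ is symmetric, and its characteristic function at $\vartheta$ is $\zeta^be^{-b\vartheta/\varphi}=\zeta^b/e$. Hence
$$\Gamma(c):=\mathbb E\Big[\psi(R)\ \Big|\ \sum_iV_i=c\Big]=\frac{\cos(\vartheta(b-c))-\cos\varphi}{1-\cos\varphi}.$$
This function increases from $\Gamma(0)=0$ to $\Gamma(b)=1$. Moreover,
$$\Gamma(1)\ge\frac{\vartheta\sin(\varphi-\vartheta)}{\varphi^2/2}=\frac2b\cdot\frac{\sin(\varphi-\vartheta)}{\varphi}\ge\frac3{2b},$$
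because $\varphi\le\pi/10$ and $b\ge8000$. The output encodes $y'=\mathbb E\,\Gamma(\sum_iV_i)$. This lies in $[0,1]$, vanishes if all $y_i$ do, and is at least $\Gamma(1)\max_iy_i$.

*(b)* By (3) and the bound $|\frac{d}{dj}\log(\sigma^2+j^2)|\le1/\sigma$,
$$\frac{c_\sigma(j)}{c_\sigma(j')}\le\coth(\pi\sigma/2)\,e^{|j-j'|/\sigma}.$$
For a set of $\ell\ge1$ inputs, $\sum_iC_i\sim\mathrm{Cauchy}(\ell/\varphi)$ and $\sum_iV_i\in\{0,\dots,\ell\}$. Any two shifts of this Cauchy distribution by elements of $\{0,\dots,\ell\}$ have mass ratio at most $\coth(\pi/(2\varphi))e^\varphi$. This is at most $e^{2\varphi}$, since $\coth\xi\le1+1/\xi$.

Mixing over the shifts and adding the independent variable $\sum_iZ_i$ preserve closeness. Finally, $2\varphi=4\pi\tau\le13\tau$. $\square$

### Proof of Theorem 4.2

Fix two streams that differ in user $u$, and fix the intrusion positions. They lie in distinct epochs. The structures of the other users are independent of those of $u$, and have the same law under both streams. So we may assume that $u$ is sampled and consider only its structures. We give the adversary all the signs $X_j$ and $Y_i'$, which determine the contribution of $u$ to the output.

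*A leaf.* The sign held by $\mathtt{Leaf}(\tau)$ at a fixed position takes each value with probability between $(1-\tau)/2$ and $(1+\tau)/2$. Given that sign, the same is true of the leaf's output, because of the fresh multiplier. Since $(1+\tau)/(1-\tau)\le e^{3\tau}$, the laws of this pair under the two streams are $6\tau$-close.

The $k$ leaves of step 2, which use $\tau'$, therefore cost at most $6k\tau'=\varepsilon/2$ in total. They are independent of step 3.

*The trees.* Call a node *exposed* if an intrusion falls in one of its epochs. At each exposed gate, divide the unexposed children into maximal consecutive *runs*. A gate with $r\ge1$ exposed children has at most $r+1\le2r$ runs. There are at most $tL$ exposed nodes other than roots, so there are at most $2tL$ runs.

Consider the following random variables:

- for each run, the sum of $W_i+C_i$ over the run;
- for each exposed leaf, its sign at the intrusion together with its output.

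They use disjoint coins, so they are independent. By Lemma 4.1(b) and the leaf bound, their joint laws under the two streams are $(26L+6)t\tau$-close. Since $L\le\log k$, this quantity is at most $32t\tau\log k\le\varepsilon/4$.

All observed counters can be generated from these variables without access to the stream. Proceed from the leaves upward. The final counter of an exposed gate is the sum of its run sums and the increments from its exposed children. Each such increment is a randomized function of the child's output, and the gate's own output is a randomized function of its final counter. When an intrusion reads a counter, the child in progress is exposed. The counter therefore contains only complete runs and increments from earlier exposed children.

Hence the observed tree states cost at most $\varepsilon/4$.

*The stored signs.* Given the observed tree states and all root outputs, the $Y_i'$ are independent signs of mean $\pm\tau'$. Given the observed tree states alone, each value of the vector $(Y_i')$ therefore has probability between $((1-\tau')/2)^n$ and $((1+\tau')/2)^n$. This costs at most $3n\tau'\le\varepsilon/4$.

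The three costs sum to at most $\varepsilon$. $\square$

### Proof of Theorem 4.3

*Chebyshev polynomials.* The denominator of $H=H_{a,a',A}$ is at least
$$\frac12\Big(\frac{\sqrt{a'}+\sqrt a}{\sqrt{a'}-\sqrt a}\Big)^d\ge\frac12e^{2d\sqrt{a/a'}}\ge e^A .$$
Thus $H(0)=1$, $|H|\le1$ on $[0,a']$, and $|H|\le e^{-A}$ on $[a,a']$. All roots of $H$ are real and at least $1$, so $|H|\le k^d$ on $[0,k]$. In particular, $|\Phi_1|\le k^{4\sqrt{M_0}}$ and $|\Phi_2|\le1$ on their Boolean cubes.

*Bias.* For a fixed user, the variables $\hat x_j,\hat y_i$ are independent, with means $x_j,y_i$. By multilinearity, the product in step 4 has mean $\Phi_1(x)\Phi_2(y)$. Also,
$$\Phi_2(y)=\mathbb E\,H_{a,n,a/4}\Big(\sum_iV_i\Big)$$
for independent $V_i\sim\mathrm{Bernoulli}(y_i)$. There are three cases.

- If $M(x)=0$, then $y=0$ and the mean is $1$.
- If $1\le M(x)\le M_0$, then the mean has absolute value at most $e^{-3}<1/20$.
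- If $M(x)>M_0$, then $\sum_iy_i\ge\gamma M_0=2a$. A Chernoff bound gives $\mathbb P(\sum_iV_i<a)\le e^{-a/4}$, so $|\Phi_2(y)|\le2e^{-a/4}$. Since $a/4=8\sqrt{M_0}\log k$, the mean has absolute value at most $2k^{-4\sqrt{M_0}}<1/20$.

Hence $|\mathbb E\tilde d-d(S)|\le1/20$.

*Degrees.* Put $\Delta=256\sqrt k\,(2/3)^{L/2}\log k$. Since $(3/2)^L\le w\le k^{1/5}$, we have $\Delta\ge256k^{2/5}\log k$. The function $M(x)$ has degree at most $w$, so
$$\deg\Phi_1\le4w\sqrt{M_0}\le256w^2\log k\le\Delta .$$
Using $n\le2k/w$ and $a=2048\log^2k/\gamma$, we also get
$$\deg\Phi_2\le\big\lceil\sqrt{na}/4\big\rceil\le1+16\sqrt k\,(2/3)^{L/2}\log k\le\Delta .$$

*Variance.* Consider a multilinear polynomial of degree at most $\Delta$ in at most $k$ variables, bounded by $A$ on the Boolean cube. It has at most $(k+1)^\Delta$ monomials. By Möbius inversion, each coefficient has absolute value at most $2^\Delta A$.

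Both $\Phi_1$ and $\Phi_2$ satisfy these conditions with $A=k^\Delta$. Since $t\le k$, all $|\hat x_j|$ and $|\hat y_i|$ are at most $(k/\varepsilon)^{O(1)}$. So the product in step 4 is bounded in absolute value by some $B=(k/\varepsilon)^{O(\Delta)}$.

Each user's mean lies in $[-1,1]$. The law of total variance then gives $\operatorname{Var}\tilde d\le(B^2+1)/N$. Take $N=\lceil4000(B^2+1)\rceil$. By Chebyshev's inequality, $\tilde d$ is within $1/20$ of its mean with probability at least $9/10$. The estimator is therefore accurate.

*Memory.* Each sampled user needs at most $k+n+2+L\lceil\log_2q\rceil$ bits. Hence $\log m=O(\Delta\log(k/\varepsilon))$. The choice of $L$ gives
$$(2/3)^{L/2}\le2k^{-1/(25\log b)},$$
and $\log b\le4\log(\lambda\log k)$ for large $k$. This is the stated bound. $\square$

## Appendix C: Proofs for Section 5

### Proof of Corollary 5.1

Since $\lambda\ge\log k$ is large, the lower bound follows from (2).

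For the upper bound, $\log(\lambda\log k)\le2\log\lambda$ and $1/\varepsilon\le k$. Theorem 4.3 then gives
$$\log m^*=O\big(k^{1/2-1/(200\log\lambda)}\log^2k\big).$$
The upper limit on $\lambda$ implies $k^{1/(400\log\lambda)}\ge(\log k)^{5/2}$. For large $k$, this absorbs the factor $O(\log^2k)$. $\square$

### Proof of Corollary 5.2

For $t=2$ and fixed $\varepsilon$, Theorem 4.3 gives $\log m^*(k,2,\varepsilon)\le k^{1/2-\Omega(1/\log\log k)}$.

For $t=k$, we have $\lambda\ge k$, so $k^{-10/\log\lambda}\ge e^{-10}$. Then (2) gives $\log m^*(k,k,\varepsilon)\ge\sqrt k$ for large $k$. Dividing the two bounds proves the claim. $\square$
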